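\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{definition}[prop]{Definition}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\WW}{\mathcal{W}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\dist}{dist}

\title{Dependence of open-loop equilibria on the square root of the covariance in time-inconsistent stochastic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the open-loop equilibrium of a time-inconsistent control problem is determined by the drift, the covariance and the costs. We consider a Brownian motion in $\R^d$ whose drift is chosen in a compact convex set, with a smooth Hamiltonian of positive definite Hessian and smooth periodic costs that include a function of the conditional mean. Multiplying the noise by a smooth periodic orthogonal matrix $\sigma(t,x)$ changes none of these data, and each $\sigma$ yields a unique equilibrium. For $d\ge3$ we prove an all-or-nothing result. There is a time $t_*$, equal to the horizon for an open dense set of costs, after which the equilibrium feedback does not depend on $\sigma$, and before which it can be made to approximate any continuous periodic feedback by the choice of $\sigma$ alone. For $d=2$ the equilibrium still depends on $\sigma$ when $t_*>0$, but a uniform estimate excludes such approximation. The proof for $d\ge3$ uses convex integration.
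\end{abstract}

\section{Introduction}

A controlled diffusion is described by its drift and its covariance matrix. To write it as a stochastic differential equation one must also choose a square root $\sigma$ of the covariance. In time-consistent problems this choice is immaterial, since the Bellman equation involves only $\sigma\sigma^\top$.

When the cost is a nonlinear function of a conditional expectation, as in mean-variance optimization, Bellman's principle fails. Optimality is then commonly replaced by an equilibrium between the successive selves of the controller, and two notions are in use.

In a closed-loop equilibrium, the later selves keep their feedback rule after a deviation, see \citet{EL} and \citet{BKM}, and \citet{WYZZ} and \citet{LMW} for recent existence results. This notion involves only the laws of diffusions under feedback, hence only $\sigma\sigma^\top$.

In an open-loop equilibrium, as defined by \citet{HJZ12,HJZ17}, the later selves keep their controls as functions of the Brownian path. Such equilibria were characterized by a maximum principle in \citet{DH}, and the resulting equations were solved in small time and in any dimension by \citet{Ham}. Both notions are studied for linear-quadratic models in \citet{Yong}. For scalar nonlinear diffusions, \citet{NP} approach open-loop equilibria through $n$-person games, which they discretize by the Markov chain method of \citet{Kus}.

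This last step raises a question. The Markov chains are built from two local moments of the state, whereas an open-loop equilibrium compares two trajectories driven by the same noise. In \citet{NP} the coefficient $\sigma$ is a positive scalar and can be recovered from $\sigma^2$. In higher dimension it cannot. \emph{Is the open-loop equilibrium nevertheless determined by the drift, the covariance and the costs, and if not, how much can it vary?} We have not found this question in the literature.

We answer it for the cost functionals
\begin{equation}\label{cost}
J(t,X_t,u)=\E_t\Big[g(X_T)+\int_t^T\big(L(u_s)+f(s,X_s)\big)ds\Big]+G\big(\E_t[X_T]\big)
\end{equation}
and the $\R^d$-valued dynamics
\begin{equation}\label{sde}
dX_s=u_s\,ds+\sigma(s,X_s)dW_s,\qquad X_0=x_0,\qquad \sigma\sigma^\top=I,
\end{equation}
under the smoothness, periodicity and convexity conditions of Assumption~\ref{ass}. Whatever $\sigma$ is, the noise $\int\sigma\,dW$ is a standard Brownian motion. Each $\sigma$ gives a unique equilibrium, with feedback $u^\sigma$, see Theorem~\ref{thm:feedback}. Theorem~\ref{thm:rigid} identifies a time $t_*\in[0,T]$ after which $u^\sigma$ does not depend on $\sigma$. We have $t_*=0$ if $d=1$ or if $G$ is constant, while $t_*=T$ for an open dense set of costs if $d\ge2$.

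Our main result is Theorem~\ref{thm:main}: if $d\geq3$ and $t_0<t_*$, then every continuous periodic feedback on $[0,t_0]$ is a uniform limit of equilibrium feedbacks $u^\sigma$. This can happen for an arbitrarily small mean-field term $G$. The restriction on the dimension is sharp. For $d=2$, Theorem~\ref{thm:plane} shows that $u^\sigma$ depends on $\sigma$ whenever $t_*>0$, but obeys a bound that rules out density. We do not determine which feedbacks are limits of equilibria when $d=2$, and for $d\ge 3$ we have no bound on the derivatives of the matrices $\sigma$ that we construct.

The starting point is that $\sigma$ enters the adjoint equation only through a term proportional to the curl of the adjoint field. For uncontrolled flows, the fact that the induced semigroup on one-forms depends on $\sigma$, while its restriction to exact forms does not, is well known in stochastic differential geometry, see \citet{ELL}. Time inconsistency creates curl, and wherever the curl is nonzero we can use $\sigma$ to exert an arbitrary force on the adjoint field. To keep the curl from vanishing we apply the convex integration theorem of \citet{Gro}, of which nowhere vanishing exact two-forms are a classical application. In dimension three, isolated zeros need a separate correction.

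The preliminaries below fix the setting. Section~\ref{sec:fb} reduces the problem to a parabolic system, and Sections~\ref{sec:plane} and~\ref{sec:space} treat $d=2$ and $d\ge3$. Section~\ref{sec:appl} draws consequences for pre-commitment and for Markov chain approximations, and solves a linear-quadratic example. Two auxiliary results are collected in the appendix.

\subsection*{Preliminaries}

Let $W$ be a $d$-dimensional Brownian motion, and let $\E_t$ denote conditional expectation in its augmented filtration. A control is a progressively measurable process with values in a set $U\subset\R^d$. Periodic means $2\pi\mathbb Z^d$-periodic in space, and $\T^d=\R^d/2\pi\mathbb Z^d$. Smooth means $C^\infty$. A \emph{root} is a smooth periodic map $\sigma$ from $[0,T]\times\R^d$ to the orthogonal $d\times d$ matrices. The following conditions are in force except in Section~\ref{sec:lq}.

\begin{assumption}\label{ass}
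\begin{enumerate}[i)]
\item The real functions $f(t,x)$, $g(x)$ and $G(x)$ are smooth and periodic.
\item The set $U$ is compact and convex with nonempty interior, $L$ is continuous and convex on $U$, and
$H(p):=\max_{v\in U}\big(p\cdot v-L(v)\big)$
is smooth with positive definite Hessian.
\end{enumerate}
\end{assumption}

\noindent
For example, $U$ may be the unit ball and $L(v)=-\sqrt{1-|v|^2}$, so that $H(p)=\sqrt{1+|p|^2}$. The unique maximizer in $H(p)$ is $\alpha(p):=\nabla H(p)$. The map $\alpha$ is a diffeomorphism from $\R^d$ onto the interior of $U$, because $H(p)-p\cdot v$ is strictly convex and coercive for every interior point $v$.

Let $v\otimes_{t,\varepsilon}u$ denote the control equal to $v$ on $[t,t+\varepsilon]$ and to $u$ elsewhere.

\begin{definition}\label{def}
A control $u$ is an equilibrium if, for every control $v$ and a.e.\ $t$,
\[
\limsup_{\varepsilon\downarrow0}\frac{J(t,X_t,u)-J(t,X_t,v\otimes_{t,\varepsilon}u)}{\varepsilon}\le0
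\]
almost surely along every sequence $\varepsilon\downarrow0$, where $X$ is the state controlled by $u$.
\end{definition}

We write $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$ for matrices, and $C$ for constants whose value may change. Given a control $u$, let $M_t=\E_t[X_T]$ and let $(Y,q)$ solve the linear backward equation
\begin{equation}\label{bsde}
dY^k_t=-\big(\partial_kf(t,X_t)+\langle\partial_k\sigma(t,X_t),q_t\rangle\big)dt+(q_t\,dW_t)^k,\qquad Y_T=\nabla g(X_T).
\end{equation}
Its coefficients and data are bounded, so $|Y_t|+\E_t\int_t^T|q_s|^2ds\le C$. The next statement is the maximum principle of \citet{DH}, see also Theorem~1.4 of \citet{NP}. We include the proof since we need it in dimension $d$.

\begin{prop}\label{mp}
A control $u$ is an equilibrium if and only if $u_t=\alpha\big(-Y_t-\nabla G(M_t)\big)$ almost surely, for a.e.\ $t$.
\end{prop}

\begin{proof}
Let $X+\xi$ be the state under $v\otimes_{t,\varepsilon}u$. Then $\E_t\sup_s|\xi_s|^4\le C\varepsilon^4$ and $\E_t[\xi_T]=\E_t\int_t^{t+\varepsilon}(v_s-u_s)ds$. By It\^o's formula, the drift of $Y_s\cdot\xi_s$ is
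\[
Y_s\cdot(v_s-u_s)\mathbf 1_{[t,t+\varepsilon]}(s)-\nabla f(s,X_s)\cdot\xi_s+O(|q_s||\xi_s|^2).
\]
Expanding $f$, $g$ and $G$ to first order, we find that $J(t,X_t,v\otimes_{t,\varepsilon}u)-J(t,X_t,u)$ equals
\[
\E_t\int_t^{t+\varepsilon}\Big(\big(Y_s+\nabla G(M_t)\big)\cdot(v_s-u_s)+L(v_s)-L(u_s)\Big)ds+O(\varepsilon^2).
\]
Set $p_t=-Y_t-\nabla G(M_t)$. By Lebesgue's differentiation theorem, Fubini's theorem and conditional dominated convergence, for a.e.\ $t$ the quotient in Definition~\ref{def} tends to $(p_t\cdot v_t-L(v_t))-(p_t\cdot u_t-L(u_t))$. This proves sufficiency. Necessity follows by taking for $v$ the constants in a countable dense subset of $U$.
\end{proof}

\section{Dependence of equilibria on the root}

\subsection{Feedback characterization}\label{sec:fb}

For vector fields $u$ and $w$, we set
\[
\LL^u=\partial_t+\tfrac12\Delta+u\cdot\nabla,\qquad (Dw)_{il}=\partial_lw_i,\qquad \curl w=Dw-(Dw)^\top,
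\]
where $\LL^u$ acts componentwise. A \emph{connection} is a family $A=(A_1,\dots,A_d)$ of bounded measurable periodic functions of $(t,x)$ with values in the antisymmetric matrices. It acts on vector fields by
\[
A[w]_k:=\langle A_k,Dw\rangle=\tfrac12\langle A_k,\curl w\rangle .
\]
Since $\sigma\sigma^\top=I$, each root defines a connection $A^\sigma_k:=(\partial_k\sigma)\sigma^\top$. Consider the system
\begin{equation}\label{sys}
\begin{cases}
\LL^uw+\nabla f+A[w]=0,& w(T,x)=\nabla g(x),\\
\LL^um=0,& m(T,x)=x,\\
u=\alpha\big(-w-\nabla G(m)\big).
\end{cases}
\end{equation}
Let $\WW$ be the class of pairs $(w,m)$ such that $w$ and $m-x$ are periodic and belong to the parabolic Sobolev space $W^{1,2}_r$ for all $r<\infty$. By Lemma~\ref{lem:pde}, \eqref{sys} has a unique solution in $\WW$, which is smooth if $A$ is smooth. We denote its feedback by $u^A$, and write $(w^\sigma,m^\sigma,u^\sigma)$ when $A=A^\sigma$. In particular, $(w^I,m^I,u^I)$ corresponds to $A=0$.

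\begin{theorem}\label{thm:feedback}
For every root $\sigma$ and every $x_0$, problem \eqref{cost}--\eqref{sde} has a unique equilibrium, up to null sets. It is given by $u_t=u^\sigma(t,X_t)$.
\end{theorem}

\begin{proof}
We use the four step scheme of \citet{MPY}. Let $X$ be the state under the feedback $u^\sigma$. Since $\langle\partial_k\sigma,Dw^\sigma\,\sigma\rangle=A^\sigma[w^\sigma]_k$, It\^o's formula gives $Y_t=w^\sigma(t,X_t)$, $q_t=(Dw^\sigma\,\sigma)(t,X_t)$ and $M_t=m^\sigma(t,X_t)$. Hence this control is an equilibrium by Proposition~\ref{mp}.

Conversely, let $u$ be any equilibrium, and let $\hat Y,\hat q,\hat M,\hat u$ be the differences between $Y,q,M,u$ and the functions $w^\sigma,Dw^\sigma\sigma,m^\sigma,u^\sigma$ evaluated at $(t,X_t)$. As $Y$ is bounded, Proposition~\ref{mp} gives $|\hat u|\le C(|\hat Y|+|\hat M|)$. The processes $\hat Y$ and $\hat M$ vanish at $T$, their drifts are bounded by $C(|\hat u|+|\hat q|)$, and the martingale part of $\hat Y$ is $\int\hat q\,dW$. It\^o's formula and Young's inequality yield
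\[
\E\big[|\hat Y_t|^2+|\hat M_t|^2\big]\le C\int_t^T\E\big[|\hat Y_s|^2+|\hat M_s|^2\big]ds .
\]
Thus $\hat u=0$, and $X$ is the unique solution of the equation with feedback $u^\sigma$.
\end{proof}

The influence of the root is governed by the time
\[
t_*:=\sup\big\{t\in[0,T]\ :\ \curl w^I(t,\cdot)\not\equiv0\big\},\qquad \sup\emptyset:=0 .
\]

\begin{theorem}\label{thm:rigid}
\begin{enumerate}[a)]
\item For every root $\sigma$, we have $u^\sigma=u^I$ on $[t_*,T]\times\R^d$.
\item If $d=1$ or if $G$ is constant, then $t_*=0$.
\item We have $t_*=T$ if, for some $x$, the matrix
\begin{equation}\label{crit}
D^2g(x)\,D^2H\big(-\nabla g(x)-\nabla G(x)\big)\,D^2G(x)
\end{equation}
is not symmetric. For $d\ge2$, this condition holds on an open dense set of pairs $(g,G)$ in the $C^\infty$ topology.
\end{enumerate}
\end{theorem}

\begin{proof}
$a)$ By continuity, $\curl w^I=0$ on $[t_*,T]$. Hence $(w^I,m^I)$ solves \eqref{sys} on this interval for every $A$, and uniqueness applies.

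$b)$ For $d=1$ every curl vanishes. If $G$ is constant, then $w^I=\nabla V$, where $V$ is the smooth periodic solution of the Bellman equation $\partial_tV+\frac12\Delta V+f-H(-\nabla V)=0$, $V(T,\cdot)=g$.

$c)$ At $t=T$ we have $Dw^I=D^2g$ and $Du^I=-D^2H\,(D^2g+D^2G)$. Taking the curl of the first equation in \eqref{sys}, we obtain
\[
\partial_t\curl w^I(T,\cdot)=-\curl\big(D^2g\,u^I\big)=D^2g\,D^2H\,D^2G-D^2G\,D^2H\,D^2g ,
\]
which gives the first claim. The condition is clearly open. For density, perturb the Hessians of $g$ and $G$ at one point without changing their gradients there. If $d\geq2$ and $B$ is positive definite, the pairs of symmetric matrices $(Q,R)$ for which $QBR$ is symmetric form a proper algebraic subset, so arbitrarily small perturbations suffice.
\end{proof}

\subsection{Dimension two}\label{sec:plane}

Let $S_{ij}=e_je_i^\top-e_ie_j^\top$ be the generator of rotations in the coordinate plane $(i,j)$. For $d=2$ we write $\rot w=\partial_1w_2-\partial_2w_1=\langle S_{12},Dw\rangle$.

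\begin{theorem}\label{thm:plane}
Let $d=2$.
\begin{enumerate}[a)]
\item If $t_*>0$, then $u^\sigma\ne u^I$ for the root $\sigma(x)=\exp(x_1S_{12})$.
\item There is a constant $C_0$, depending only on $T$ and $U$, such that
\[
\big\|\rot\alpha^{-1}\big(u^\sigma(t,\cdot)\big)\big\|_{L^2(\T^2)}\le C_0\|D^2G\|_\infty
\]
for all roots $\sigma$ and all $t$. In particular, at no time $t$ are the feedbacks $u^\sigma(t,\cdot)$ uniformly dense in $C(\T^2;U)$.
\end{enumerate}
\end{theorem}

\begin{proof}
$a)$ If $u^\sigma=u^I$, then $m^\sigma=m^I$, and $w^\sigma=w^I$ because $\alpha$ is injective. Hence $0=A^\sigma[w^I]=(\rot w^I)e_1$, which means that $t_*=0$.

$b)$ We drop the superscript $\sigma$ and set $p=\alpha^{-1}(u)=-w-\nabla G(m)$, $\omega=\rot w$ and $\kappa=\|D^2G\|_\infty$. We have $A_k=\vartheta_kS_{12}$, where $\vartheta$ is locally the gradient of an angle. Thus $A[w]=\omega\vartheta$ and $\rot\vartheta=0$. Moreover,
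\[
(u\cdot\nabla)w=(\curl w)u+(Dw)^\top u=(\curl w)u-\nabla\big(H(p)\big)-(Dm)^\top D^2G(m)u .
\]
Since $\LL^u(m-x)=-u$, the matrix $Dm$ is bounded by a constant depending only on $T$ and $U$. Therefore
\[
\partial_tw+\tfrac12\Delta w+\omega\vartheta+N=\nabla\big(H(p)-f\big),\qquad |N|\le C(|\omega|+\kappa).
\]
Apply $\rot$, multiply by $\omega$ and integrate over $\T^2$. The root drops out, because $\int\omega\rot(\omega\vartheta)=\frac12\int\omega^2\rot\vartheta=0$. We get
\[
-\frac{d}{dt}\int\omega^2\le-\int|\nabla\omega|^2+2\int|\nabla\omega||N|\le C\Big(\int\omega^2+\kappa^2\Big).
\]
As $\omega(T,\cdot)=0$, Gronwall's inequality gives $\|\omega(t,\cdot)\|_{L^2}\le C\kappa$. The bound follows from $|\rot p|\le|\omega|+C\kappa$.

Finally, let $\bar p$ be a smooth periodic field with $\|\rot\bar p\|_{L^2}>C_0\kappa$. If $u^{\sigma_j}(t,\cdot)\to\alpha(\bar p)$ uniformly, then $\alpha^{-1}(u^{\sigma_j}(t,\cdot))\to\bar p$ uniformly. The bound passes to the limit in the sense of distributions, a contradiction.
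\end{proof}

\subsection{Dimension three and higher}\label{sec:space}

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $0\le t_0<t_*$. Under Assumption~\ref{ass}, for every continuous periodic function $a:[0,t_0]\times\R^d\to U$ and every $\varepsilon>0$, there is a root $\sigma$ such that
\[
|u^\sigma(t,x)-a(t,x)|\le\varepsilon,\qquad (t,x)\in[0,t_0]\times\R^d .
\]
\end{theorem}

We say that a pair $(w,m)$ of class $\WW$ on a time interval is \emph{admissible} if, with $u=\alpha(-w-\nabla G(m))$ and for some finite $C$,
\begin{equation}\label{adm}
\LL^um=0\qquad\text{and}\qquad|\LL^uw+\nabla f|\le C\,|\curl w|\quad\text{a.e.}
\end{equation}
We use the convention $\dist(x,\emptyset)=1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:zeros} below provides a time $t_2\in(t_0,T)$ and an admissible pair with the terminal values of \eqref{sys}, whose curl at time $t_2$ has at most finitely many zeros. Lemma~\ref{lem:steer} provides an admissible pair on $[0,t_2]$ with the same values at $t_2$, whose feedback is within $\varepsilon/2$ of $a$ on $[0,t_0]$. Using the second pair on $[0,t_2]$ and the first on $[t_2,T]$, we obtain an admissible pair on $[0,T]$. By Lemma~\ref{lem:relax}, its feedback is within $\varepsilon/2$ of $u^\sigma$ for some root $\sigma$.
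\end{proof}

The first lemma replaces the choice of a root by the differential inequality \eqref{adm}.

\begin{lemma}\label{lem:relax}
Let $d\ge3$. For every connection $A$, the feedback $u^A$ is a uniform limit of feedbacks $u^\sigma$. The same is true of the feedback of every admissible pair on $[0,T]$ with the terminal values of \eqref{sys}.
\end{lemma}

\begin{proof}
Such a pair solves \eqref{sys} for the bounded connection
\[
A_k=-2\,(\LL^uw+\nabla f)_k\,\frac{\curl w}{|\curl w|^2}\,\mathbf 1_{\{\curl w\neq0\}},
\]
so it suffices to prove the first claim. By mollification and Lemma~\ref{lem:pde}, we may assume that $A$ is smooth.

View $A$ as the matrix-valued one-form $\sum_kA_kdx_k$, where $d$ denotes the differential in space. Since $dx_k=\cos x_k\,d(\sin x_k)-\sin x_k\,d(\cos x_k)$, the form $A$ is the arithmetic mean of finitely many forms $\varphi\,S_{ij}\,d\psi$, with $\varphi(t,x)$ and $\psi(x)$ smooth and periodic. Consider one of them. Choose an index $l\notin\{i,j\}$ and a constant $K>\|\varphi\|_\infty$, and put
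\[
\beta=\arccos(\varphi/K),\qquad\sigma_\pm=\exp(\pm\beta S_{jl})\exp(K\psi S_{ij}).
\]
These are roots, and
\[
(d\sigma_\pm)\sigma_\pm^\top=\pm S_{jl}\,d\beta+K\big(\cos\beta\,S_{ij}\pm\sin\beta\,S_{il}\big)d\psi .
\]
The mean of these two forms is $\varphi\,S_{ij}\,d\psi$. Hence $A=\frac1n\sum_{r=1}^nA^{\sigma_r}$, where each root $\sigma_r$ is a product of two exponentials as above.

Divide $[0,T]$ into $nN$ equal intervals and use $\sigma_1,\dots,\sigma_n$ on them in cyclic order. To obtain a smooth root, multiply the exponents by a smooth function of time with values in $[0,1]$, which vanishes near the division points and equals $1$ outside a set of measure $1/N$. The associated connections involve no time derivative, so they are bounded uniformly in $N$. They converge to $A$ in the weak-$*$ topology of $L^\infty$ as $N\to\infty$, and Lemma~\ref{lem:pde} concludes the proof.
\end{proof}

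A priori, $\curl w^I$ is known to be nonzero only on a small set. The second lemma shows that a force supported in that set can put the curl in general position on the whole torus.

\begin{lemma}\label{lem:zeros}
Let $d\ge3$ and $0\le t_0<t_*$. There exist $t_2\in(t_0,T)$, a finite set $Z\subset\T^d$ and a smooth admissible pair $(\bar w,\bar m)$ on $[0,T]$, with feedback $\bar u$ and the terminal values of \eqref{sys}, such that
\begin{enumerate}[i)]
\item $\LL^{\bar u}\bar w+\nabla f=0$ on $[0,t_2]\times\T^d$;
\item $|\curl\bar w(t_2,x)|\ge c\dist(x,Z)$ for some $c>0$ and all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $t_0<t_2<t_1<T$ and an open ball $O\subset\T^d$ such that $\curl w^I\ne0$ on $[t_2,t_1]\times\overline O$. For $F\in C_c^\infty((t_2,t_1)\times O;\R^d)$, let $(w^F,m^F)$ solve \eqref{sys} with $A[w]$ replaced by $F$. The derivative $\eta=(\dot w,\dot m)$ of $(w^{\lambda F},m^{\lambda F})$ at $\lambda=0$ solves
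\[
\LL^{u^I}\eta+\Theta\eta+(F,0)=0,\qquad\eta(T,\cdot)=0,
\]
where $\Theta$ is a smooth periodic $2d\times2d$ matrix independent of $F$.

\smallskip\noindent
$1)$ \emph{A kernel formula.} Let $\gamma_h$ be the centered Gaussian density with covariance $hI$. Extending $F$ periodically, the Girsanov and Feynman--Kac formulas give
\begin{equation}\label{kernel}
\eta(t_2,x)=\int_0^{t_1-t_2}\int_{\R^d}\gamma_h(y-x)K_h(x,y)\,\big(F(t_2+h,y),0\big)\,dy\,dh,
\end{equation}
where
\[
K_h(x,y)=\E\Big[\exp\Big(\int_0^1u^I(t_2+hr,\beta_r)\cdot d\beta_r-\frac h2\int_0^1|u^I(t_2+hr,\beta_r)|^2dr\Big)\Phi_1\Big].
\]
Here $\beta_r=x+r(y-x)+\sqrt h\,b_r$ for a standard Brownian bridge $b$, and $\Phi_r'=h\Phi_r\Theta(t_2+hr,\beta_r)$ with $\Phi_0=I$. The bridge is the sum of a Brownian motion and a process whose total variation $\int_0^1|b_r|(1-r)^{-1}dr$ has Gaussian tails. Integrals of bounded adapted processes against $b$ thus have all exponential moments, and we may differentiate in $x$ under the expectation. This gives, uniformly in $h$,
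\begin{equation}\label{Kbound}
|K_h(x,y)|+|\nabla_xK_h(x,y)|\le Ce^{C|y-x|}.
\end{equation}
Moreover, as $h\downarrow0$,
\begin{equation}\label{Klim}
K_h(x,y)\longrightarrow\exp\Big(\int_0^1u^I\big(t_2,x+r(y-x)\big)\cdot(y-x)\,dr\Big)I .
\end{equation}

\smallskip\noindent
$2)$ \emph{For each $x$, the linear map $F\mapsto\curl\dot w(t_2,x)$ is onto the antisymmetric matrices.} Otherwise there is an antisymmetric $B\ne0$ with $\langle B,D\dot w(t_2,x)\rangle=0$ for all $F$. By \eqref{kernel}, for all $y\in O$, $0<h<t_1-t_2$ and $j\le d$,
\[
\sum_{y'\in y+2\pi\mathbb Z^d}\ \sum_{i,l=1}^dB_{il}\,\partial_{x_l}\big(\gamma_h(y'-x)K_h(x,y')_{ij}\big)=0 .
\]
For almost every $y\in O$, the lattice $y+2\pi\mathbb Z^d$ has a unique point $y_0$ closest to $x$, and $B(y_0-x)\ne0$. Fix such a $y$, multiply the identity by $h/\gamma_h(y_0-x)$, and let $h\downarrow0$. By \eqref{Kbound}, the only term that survives is the one in which $y'=y_0$ and the derivative falls on $\gamma_h$. By \eqref{Klim} we get $B(y_0-x)=0$, a contradiction.

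\smallskip\noindent
$3)$ \emph{Transversality.} By step $2)$ and the compactness of $\T^d$, there are $F_1,\dots,F_n$ such that, with $F_\lambda=\sum_i\lambda_iF_i$, the smooth map $(\lambda,x)\mapsto\curl w^{F_\lambda}(t_2,x)$ is a submersion for $\lambda$ in a small ball around $0$ and all $x$. By the parametric transversality theorem, see Chapter~2 of \citet{GP}, for almost every such $\lambda$ the zero matrix is a regular value of $x\mapsto\curl w^{F_\lambda}(t_2,x)$.

Fix one such $\lambda$, small enough that $\curl w^{F_\lambda}\neq0$ on $[t_2,t_1]\times\overline O$, and let $(\bar w,\bar m)=(w^{F_\lambda},m^{F_\lambda})$. Since $F_\lambda$ is supported in $(t_2,t_1)\times O$, this pair is admissible and satisfies $i)$. Let $Z$ be the zero set of $\curl\bar w(t_2,\cdot)$. The antisymmetric matrices have dimension $d(d-1)/2$. Hence $Z$ is empty if $d\ge4$, and consists of finitely many nondegenerate zeros if $d=3$. This gives $ii)$.
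\end{proof}

The last lemma steers the feedback to its target without creating new zeros of the curl.

\begin{lemma}\label{lem:steer}
In the setting of Lemma~\ref{lem:zeros}, let $a:[0,t_0]\times\T^d\to U$ be continuous and let $\varepsilon>0$. There is an admissible pair on $[0,t_2]$ which equals $(\bar w,\bar m)$ at time $t_2$ and whose feedback satisfies $|u-a|\le\varepsilon$ on $[0,t_0]\times\T^d$.
\end{lemma}

\begin{proof}
$1)$ \emph{A target pair.} After a small uniform perturbation, $a$ is smooth and takes values in the interior of $U$. By convex interpolation, choose a smooth feedback $u^*$ on $[0,t_2]\times\T^d$, with values in the interior of $U$, equal to $a$ for $t\le t_0$ and to $\bar u$ for $t$ near $t_2$. Define
\[
\LL^{u^*}m^*=0,\qquad m^*(t_2,\cdot)=\bar m(t_2,\cdot),\qquad w^*=-\alpha^{-1}(u^*)-\nabla G(m^*).
\]
Then $(w^*,m^*)=(\bar w,\bar m)$ for $t$ near $t_2$.

It suffices to construct, for each $\delta\in(0,1)$, an admissible pair with the required values at $t_2$ and with $|w-w^*|\le3\delta$. Indeed, for such a pair
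\[
\LL^u(m-m^*)=-Dm^*\,(u-u^*),\qquad|u-u^*|\le C\big(\delta+|m-m^*|\big),
\]
with $C$ independent of $\delta$. The maximum principle and Gronwall's inequality then give $|u-u^*|\le C\delta$.

\smallskip\noindent
$2)$ \emph{Convex integration.} Write $Z=\{z_1,\dots,z_n\}$, possibly with $n=0$, and $w_2=\bar w(t_2,\cdot)$. Let $\chi$ be smooth, compactly supported and equal to $1$ on the unit ball. With $\zeta=w^*-w_2$, put
\[
\tilde\zeta(t,x)=\zeta(t,x)+\sum_{i=1}^n\chi\Big(\frac{x-z_i}{r}\Big)\big(\zeta(t,z_i)-\zeta(t,x)\big),
\]
where $r$ is so small that the cutoffs have disjoint supports and $|\tilde\zeta-\zeta|\le\delta$. Then $D\tilde\zeta=0$ on the balls $B(z_i,r)$, and $\tilde\zeta(t_2,\cdot)=0$.

Let $\mathcal M$ be the complement in $\T^d$ of the open balls $B(z_i,r/2)$. By Lemma~\ref{lem:zeros}-$ii)$ there is $\tau>0$ such that $|\curl\tilde\zeta|<|\curl w_2|$ on $[t_2-\tau,t_2]\times\mathcal M$. Take a smooth $\theta:[0,t_2]\to[0,1]$ which vanishes for $t\le t_2-\tau$ and equals $1$ near $t_2$. The matrix
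\[
N(t,x)=Dw_2(x)+\theta(t)D\tilde\zeta(t,x)
\]
is nowhere symmetric on $[0,t_2]\times\mathcal M$. It equals $D(w_2+\tilde\zeta)$ for $t$ near $t_2$ and for $x$ near $\partial\mathcal M$. We apply Theorem~\ref{gromov} to $w_2+\tilde\zeta$ and $N$, and extend the result by $w_2+\tilde\zeta$ inside the balls. This gives a smooth field $w^\flat$ on $[0,t_2]\times\T^d$, equal to $w_2+\tilde\zeta$ for $t$ near $t_2$ and for $x$ near $Z$, such that
\begin{equation}\label{flat}
|w^\flat-w^*|\le2\delta,\qquad|\curl w^\flat(t,x)|\ge c'\dist(x,Z)
\end{equation}
for some $c'>0$.

\smallskip\noindent
$3)$ \emph{Correction at the zeros.} To obtain \eqref{adm} we need $\LL^uw+\nabla f$ to vanish on $Z$. We achieve this by adding a gradient, which does not change the curl. For $y,v\in\R^d$ and small $\rho>0$, let
\begin{align*}
R_i(t,y)&=\Big(\partial_tw^\flat+\tfrac12\Delta w^\flat+\nabla f+Dw^\flat\,\alpha\big(-w^\flat-\nabla G(y)\big)\Big)(t,z_i),\\
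\Pi_i(v,x)&=\frac1{d+2}\,\chi\Big(\frac{x-z_i}\rho\Big)\,|x-z_i|^2\;v\cdot(x-z_i).
\end{align*}
At $x=z_i$ we have $\nabla\Pi_i=0$, $D^2\Pi_i=0$ and $\frac12\Delta\nabla\Pi_i=v$. Also $|\nabla\Pi_i|\le C\rho^2|v|$ everywhere. Define $(w,m)$ by
\begin{equation}\label{corr}
\begin{cases}
w(t,x)=w^\flat(t,x)-\sum_i\nabla\Pi_i\big(v_i(t),x\big),\qquad v_i(t)=R_i\big(t,m(t,z_i)\big),\\
\LL^um=0,\qquad m(t_2,\cdot)=\bar m(t_2,\cdot),\qquad u=\alpha\big(-w-\nabla G(m)\big).
\end{cases}
\end{equation}
Here $u$ is $U$-valued and depends continuously on $m$ in the uniform norm. Schauder's fixed point theorem therefore yields a solution $m$, exactly as in Lemma~\ref{lem:pde}. Then $u$ is H\"older continuous, so $m$ is of class $C^{1,2}$ and the $v_i$ are of class $C^1$. In particular $(w,m)\in\WW$. The $R_i$ are bounded, so $|w-w^\flat|\le\delta$ for small $\rho$.

We have $w^\flat(t_2,\cdot)=\bar w(t_2,\cdot)$ and $\partial_tw^\flat(t_2,z_i)=\partial_t\bar w(t_2,z_i)$. Thus $v_i(t_2)=0$ by Lemma~\ref{lem:zeros}-$i)$, and $w(t_2,\cdot)=\bar w(t_2,\cdot)$.

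Finally, $\LL^uw+\nabla f$ is bounded and Lipschitz in $x$, uniformly in $t$. At $(t,z_i)$ it equals $R_i(t,m(t,z_i))-v_i(t)=0$. Since $\curl w=\curl w^\flat$, \eqref{flat} gives
\[
|\LL^uw+\nabla f|\le C\dist(x,Z)\le (C/c')\,|\curl w| ,
\]
so the pair is admissible.
\end{proof}

\section{Applications and examples}\label{sec:appl}

\subsection{Pre-commitment and Markov chain approximation}

For a Borel periodic feedback $a:[0,T]\times\R^d\to U$, let $P^a$ be the law of Brownian motion with drift $a$ started at $x_0$, and let $j(a)$ be the corresponding cost \eqref{cost} at time $0$. Neither depends on the root. The equilibrium for the root $\sigma$ has law $P^{u^\sigma}$ and cost $j(u^\sigma)$.

\begin{corollary}\label{cor:any}
Let $d\ge3$ and $t_*=T$. For every Borel periodic feedback $a$ there are roots $\sigma_n$ such that $P^{u^{\sigma_n}}\to P^a$ in total variation and $j(u^{\sigma_n})\to j(a)$. Moreover, $\inf_\sigma j(u^\sigma)$ equals the pre-committed value $\inf_uJ(0,x_0,u)$, which is the same for all roots.
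\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} we can choose $u^{\sigma_n}\to a$ in $L^2([0,T]\times\T^d)$. The Girsanov densities with respect to Wiener measure then converge in probability, hence in $L^1$. Since $\E[X_T]=x_0+\E\int_0^Tu_s\,ds$, all terms of the cost involve only bounded functionals which converge in probability, so the costs converge.

Next, fix a root and a control $u$, and set $a(t,x)=\E[u_t\mid X_t=x\bmod2\pi]$, as in \citet{Gyo}. The laws of $X_t$ on $\T^d$ solve the Fokker--Planck equation with the bounded drift $a$, whose solution is unique. Hence $a$ reproduces these laws, and therefore also $\E[u_t]$ and $\E[X_T]$. Jensen's inequality gives $j(a)\le J(0,x_0,u)$, so $\inf_\sigma j(u^\sigma)\le J(0,x_0,u)$. Conversely, each smooth feedback $u^\sigma$ defines a control of cost $j(u^\sigma)$ for the fixed root.
\end{proof}

For example, let $d\ge3$, let $U$ be the unit ball, and take
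\[
L(v)=-\sqrt{1-|v|^2},\qquad f=0,\qquad g(x)=\cos x_1,\qquad G(x)=\kappa\cos(x_1+x_2).
\]
At $x=0$ the matrix \eqref{crit} equals $\kappa\,e_1(e_1+e_2)^\top$. So Corollary~\ref{cor:any} applies for every $\kappa\ne0$, whereas for $\kappa=0$ all roots give the same equilibrium feedback.

\begin{corollary}\label{cor:chain}
Let $d\ge2$ and $t_*>0$. No approximation procedure that uses only the drift, the covariance and the costs can converge in law to the equilibrium state for every root.
\end{corollary}

\begin{proof}
Such a procedure has the same output for all roots. By Theorems~\ref{thm:plane} and~\ref{thm:main}, two roots have different equilibrium feedbacks. These are continuous, and $X_t$ has an everywhere positive density for $t>0$, so the two equilibrium laws differ.
\end{proof}

In particular, an extension of the scheme of \citet{NP} to several dimensions must use more information on $\sigma$ than the local moment conditions of \citet{Kus}. By Theorem~\ref{thm:feedback}, in the present setting it is enough to know the matrices $(\partial_k\sigma)\sigma^\top$.

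\subsection{A linear-quadratic example}\label{sec:lq}

The dependence on the root can be computed explicitly in a model that lies outside Assumption~\ref{ass}. Let $d=2$, $U=\R^2$ and $f=0$, and let
\[
L(v)=\tfrac12|v|^2,\qquad g(x)=\tfrac12x\cdot Qx,\qquad G(x)=\tfrac12x\cdot Rx,\qquad\sigma(x)=\exp\big((k\cdot x)S_{12}\big),
\]
where $Q,R$ are symmetric nonnegative matrices and $k\in\R^2$. Controls are required to satisfy $\E\sup_t|u_t|^4<\infty$. Put
\[
\Gamma(t)=\big(I+(T-t)(Q+R)\big)^{-1},\qquad\omega(t)=\langle S_{12},Q\Gamma(t)\rangle,\qquad\phi(t)=\int_t^T\omega(s)ds .
\]

\begin{prop}
The feedback
\[
u(t,x)=-(Q+R)\,m(t,x)-\phi(t)k,\qquad m(t,x)=\Gamma(t)\Big(x-k\int_t^T\phi(s)ds\Big),
\]
defines an equilibrium. If $QR\ne RQ$, its terminal mean $\E[X_T]$ takes every value in $\R^2$ as $k$ varies.
\end{prop}

\begin{proof}
Let $w=Qm+\phi k$, so that $u=-w-Rm$. Differentiation gives $\LL^um=0$, $\LL^uw=-\omega k$ and $A^\sigma[w]=\omega k$. Hence $(w,m)$ solves \eqref{sys}, with $\alpha(p)=p$. By It\^o's formula, $M_t=m(t,X_t)$, and $Y_t=w(t,X_t)$ solves \eqref{bsde} with a bounded process $q$. The suprema of $Y$ and of the control have all moments, so the sufficiency argument of Proposition~\ref{mp} applies, the constant in $O(\varepsilon^2)$ being now a finite random variable.

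By the formula for the inverse of a $2\times2$ matrix,
\[
\omega(t)=-(T-t)\det\Gamma(t)\,\langle S_{12},QR\rangle .
\]
If $QR\ne RQ$, then $\omega$ has a constant nonzero sign on $[0,T)$, so $\int_0^T\phi(s)ds\ne0$. Thus $\E[X_T]=m(0,x_0)$ is an invertible affine function of $k$.
\end{proof}

\appendix
\section{Appendix}

The following lemma gathers the standard facts on \eqref{sys} that were used in Section~2.

\begin{lemma}\label{lem:pde}
Let $A$ be a connection and $F$ a smooth periodic vector field. On any interval $[t,T]$, system \eqref{sys} with $A[w]$ replaced by $A[w]+F$ has a unique solution in $\WW$. If $A$ is smooth, this solution is smooth, jointly with any finite-dimensional parameter on which $F$ depends linearly. If $A^n\to A$ in the weak-$*$ topology of $L^\infty$, the solutions and their feedbacks converge uniformly.
\end{lemma}

\begin{proof}
For a given measurable $U$-valued function $u$, the equations for $w$ and $m-x$ form a linear heat system with bounded first order coefficients and bounded right-hand side. Apply to each component the $W^{1,2}_r$ estimate for the heat equation, see Chapter~IV of \citet{LSU}, and absorb the first order terms on short time intervals. We obtain a unique solution, with $W^{1,2}_r$ bounds that do not depend on $u$ and depend on $A$ only through $\|A\|_\infty$. For $r>d+2$, these bounds give compactness of the solutions and of their space gradients in the uniform norm. Schauder's fixed point theorem then gives existence.

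The difference of two solutions satisfies a linear homogeneous heat system with bounded coefficients and zero terminal value, so it vanishes. If $A^n\to A$ weakly-$*$, then the $A^n$ are bounded, and along a subsequence the solutions and their space gradients converge uniformly. We may therefore pass to the limit in $A^n[w^n]$, and uniqueness identifies the limit. Smoothness follows by iterating the Schauder estimates. Smooth dependence on parameters follows from the implicit function theorem in parabolic H\"older spaces.
\end{proof}

Lemma~\ref{lem:steer} relies on the convex integration theorem of \citet{Gro}, Section~2.4, see also Theorem~18.4.1 of \citet{EM}. It states that open ample first order differential relations satisfy the parametric, relative and $C^0$-dense $h$-principle. We use the following special case.

\begin{theorem}[Gromov]\label{gromov}
Let $d\ge3$, and let $\mathcal M$ be $\T^d$ with finitely many small open balls of disjoint closures removed. Let $w$ be a smooth vector field and $N$ a smooth matrix field on $[0,t_2]\times\mathcal M$. Assume that $N\ne N^\top$ everywhere, and that $N=Dw$ near the set
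$\Sigma=(\{t_2\}\times\mathcal M)\cup([0,t_2]\times\partial\mathcal M)$.
Then for every $\delta>0$ there is a smooth vector field $w^\flat$ such that $|w^\flat-w|\le\delta$, $\curl w^\flat\ne0$ everywhere, and $w^\flat=w$ near $\Sigma$.
\end{theorem}

Here time is the parameter, and the relation $\{N\neq N^\top\}$ is open. Ampleness means that, for every matrix $N$ and every $\ell\ne0$, each connected component of
\[
\{v\in\R^d\ :\ N+v\ell^\top\text{ is not symmetric}\}
\]
has convex hull $\R^d$. The kernel of $v\mapsto v\ell^\top-\ell v^\top$ is $\R\ell$, so this set is either $\R^d$ or the complement of a line. For $d\ge3$ it is connected and its convex hull is $\R^d$.

\end{document}
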